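# Universal Abstraction Pathologies In Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tagorti, Scherrer, Buffet and Hoffmann gave a bounded-parameter abstraction of an MDP whose value bounds get worse under every direct refinement. We show that the effect of refinement is in fact arbitrary. Take an abstraction with one large block and two singletons. For any discount rate, the errors at a designated state of all its refinements, except the identity, can be prescribed freely up to a common additive constant. For discount rates close enough to 1, any ranking of these refinements can be imposed at all states at once. In particular, *every* step of *every* refinement sequence can increase the error, until the identity is reached. The construction uses exponentially many actions, which is necessary for prescribing the errors exactly. With a single action and rewards in $\{0,1\}$, we construct arbitrarily large MDPs with an exact six-block abstraction such that every strictly finer abstraction, except the identity, has at some state at least a quarter of the largest possible error. We also show that deciding whether an improving refinement other than the identity exists is NP-hard.

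**Keywords:** Abstraction Refinement, Bounded-parameter MDPs, Value Bounds.

## 1 Introduction

In classical planning, splitting an abstract state never weakens the resulting heuristic. For Markov Decision Processes (MDPs), a standard counterpart of the abstract planning problem is the bounded-parameter MDP of Givan *et al.* (2000). It records an interval for each reward and each transition probability between blocks, and yields a lower and an upper bound on the optimal value. We call the distance between these bounds the *error*.

Tagorti *et al.* (2013, Proposition 3) discovered that this error can grow under refinement. They exhibited a five-state MDP and a three-block abstraction for which each way of splitting one block in two makes the bounds worse. In their example, however, a second split already reaches the identity abstraction, where the error vanishes. The pathology could thus be a short-lived effect. They asked whether larger refinement steps avoid it, whether some method can guarantee progress without going back to the original MDP, and what role is played by the bisimulation underlying their example.

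Our main result, Theorem 1, is that refinement can change the error in any way whatsoever. Start from an abstraction with one block of $n$ states and two singletons, and assign a number in $[0,1]$ to each of its refinements other than the identity. For any discount rate, some MDP has these numbers, plus a constant, as its errors at a designated state. If the discount rate is close enough to 1, depending on $n$, any ranking of the refinements can be made to hold at all states. The classical monotonicity can therefore be fully reversed: the conclusion of Tagorti *et al.* then holds for the initial abstraction and simultaneously for every refinement of it that is at least two splits away from the identity.

This result is close to the limits of what is possible. Three initial blocks are necessary. The number of actions, though exponential, is optimal for exact prescription up to a factor $O(n^2)$. The full reversal needs at least $\log_2(n-2)$ actions, and for $n\ge5$ it never occurs for the upper bound alone.

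The error differences in Theorem 1 are small compared with the rewards. Theorem 2 shows that refinement can also do great damage, even with one action. For every discount rate $\gamma$, there are arbitrarily large chains with rewards in $\{0,1\}$ and a six-block abstraction of error zero, such that every abstraction strictly between it and the identity has error at least $\gamma/(4(1-\gamma))$ at some state. No such refinement can have error above $\gamma/(1-\gamma)$. So larger steps do not help, and a perturbation of the example shows that bisimulation is not the cause. Finally, it is NP-hard to recognize the instances where some refinement short of the identity helps.

Section 2 fixes the definitions. Sections 3 and 4 prove the results in the order just given.

## 2 MDPs and Their Bounded-parameter Abstractions

An MDP consists of finite sets $S$ and $A$ of states and actions, rewards $R(s,a)\in\mathbb R$, distributions $p(s,a,\cdot)$ on $S$, and a discount rate $\gamma\in(0,1)$. Its optimal value is the solution of

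$$V^*(s)=\max_a\big(R(s,a)+\gamma\,p(s,a,\cdot)\cdot V^*\big).$$

For vectors $q,V$ on $S$ we write $q\cdot V=\sum_t q(t)V(t)$ and $q(D)=\sum_{t\in D}q(t)$. The point mass at $t$ is $\delta_t$. When there is only one action we omit it from the notation.

**Definition 1.** *An abstraction is a partition of $S$ into blocks. We write $\beta\succeq\alpha$, and call $\beta$ a refinement of $\alpha$, if each block of $\beta$ lies in a block of $\alpha$. We write $\beta\succ\alpha$ if also $\beta\ne\alpha$. The refinement is direct if $\beta$ has exactly one more block than $\alpha$. The identity $\mathrm{id}$ is the partition into singletons.*

### 2.1 Value Bounds

**Definition 2.** *For a block $C$ of $\beta$ and an action $a$, the box $P_\beta(C,a)$ is the set of distributions $q$ on $S$ such that, for every block $D$ of $\beta$,*

$$\min_{s\in C}p(s,a,D)\le q(D)\le\max_{s\in C}p(s,a,D).$$

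For $V$ constant on the blocks of $\beta$, let

$$T^+_{\beta,a}V(C)=\max_{s\in C}R(s,a)+\gamma\max_{q\in P_\beta(C,a)}q\cdot V,$$

$$T^-_{\beta,a}V(C)=\min_{s\in C}R(s,a)+\gamma\min_{q\in P_\beta(C,a)}q\cdot V.$$

The operators $T^\pm_\beta=\max_aT^\pm_{\beta,a}$ are monotone $\gamma$-contractions. Their fixed points satisfy $V^-_\beta\le V^*\le V^+_\beta$ (Givan *et al.*, 2000; Tagorti *et al.*, 2013, Theorem 1). The error is

$$G_\beta=V^+_\beta-V^-_\beta.$$

Multiplying all rewards by a positive number multiplies both bounds by that number. Raising each reward by an amount in $[0,\varepsilon]$ raises each bound by an amount in $[0,\varepsilon/(1-\gamma)]$.

We use two more basic facts. The first restates Proposition 2 of Tagorti *et al.* (2013).

**Lemma 1.** *Let $\beta\succeq\alpha$. Suppose that $P_\beta(C',a)\subseteq P_\alpha(C,a)$ for all actions $a$ and all blocks $C'\subseteq C$ of $\beta$ and $\alpha$ respectively. Then $V^-_\alpha\le V^-_\beta\le V^+_\beta\le V^+_\alpha$.*

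*Proof.* The hypothesis gives $T^+_\beta V^+_\alpha\le V^+_\alpha$ and $T^-_\beta V^-_\alpha\ge V^-_\alpha$. Iterate the operators. □

**Lemma 2.** *In a single-action MDP, each of the functions $f=V^+_\beta-V^*$ and $f=V^*-V^-_\beta$ satisfies $f(s)\ge\gamma\,p(s,\cdot)\cdot f$ for all $s$.*

*Proof.* The reward $R(s)$ and the distribution $p(s,\cdot)$ are admissible at the block of $s$. Insert them in the fixed-point equation and compare with the equation for $V^*(s)$. □

## 3 Prescribed Errors

Let $n\ge3$, $B=\{1,\dots,n\}$, $S=B\cup\{x,y\}$ and $\alpha=\{B,\{x\},\{y\}\}$. Let $\Pi$ be the set of all refinements of $\alpha$ other than $\mathrm{id}$, including $\alpha$ itself. Thus $|\Pi|+1$ is the $n$th Bell number. We write $U$ for the uniform distribution on $B$.

### 3.1 Actions That Test the Abstraction

We first build actions that lose probability mass from $B$ unless the abstraction has a specified form.

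**Lemma 3.** *For each $\pi\in\Pi$ there is an integer vector $d_\pi$ supported on $B$ such that, for $D\subseteq B$, we have $d_\pi(D)=0$ if and only if $D$ is a union of blocks of $\pi$.*

*Proof.* Let $B_1,\dots,B_k$ be the blocks of $\pi$ in $B$. Give one element of $B_j$ the weight $-(|B_j|-1)n^j$, and the others the weight $n^j$. Then $d_\pi(D\cap B_j)=z_jn^j$ with $|z_j|<n$, and $z_j=0$ exactly when $D\cap B_j$ is empty or equal to $B_j$. If $j$ is the least index with $z_j\neq0$, then $n^{j+1}$ does not divide $d_\pi(D)$, so $d_\pi(D)\ne0$. □

In particular $d_\pi(B)=0$, and $d_\pi$ sums to zero on every block of $\beta\in\Pi$ if and only if $\pi\succeq\beta$.

**Lemma 4.** *Let $d$ be an integer vector supported on $B$ with $d(B)=0$, let $\mu$ be a distribution, and let $\theta>0$. Suppose that*

$$p(s,a,\cdot)=\mu+s\theta\,(d+\delta_y-\delta_x)\qquad(s\in B).$$

*Let $C\subseteq B$ be a block of $\beta\in\Pi$.*

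1. *If $d$ sums to zero on every block of $\beta$, then $q(D)=\mu(D)$ for all $q\in P_\beta(C,a)$ and all blocks $D\subseteq B$.*
2. *Otherwise, if $|C|\ge2$, some $q\in P_\beta(C,a)$ has $q(B)=\mu(B)-\theta$.*

*Proof.* In the first case the intervals of the blocks $D\subseteq B$ are points. In the second case some block $D\subseteq B$ has $d(D)\le-1$, because $d(B)=0$. Take $s<s'$ in $C$. Then $p(s',a,D)\le p(s,a,D)-\theta$ and $p(s',a,y)\ge p(s,a,y)+\theta$. Moving mass $\theta$ from $D$ to $y$ in $p(s,a,\cdot)$ therefore gives a distribution in the box. □

### 3.2 Realizing an Arbitrary Error Function

**Theorem 1.** *For each $n\ge3$ there is a constant $\kappa_n$ with the following property. For every $\gamma\in(0,1)$ and every $h:\Pi\to[0,1]$, there exist a number $G_0$ and an MDP on $S$, with discount rate $\gamma$ and $|\Pi|+n(n+1)/2$ actions, such that for all $\beta\in\Pi$:*

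1. *$G_\beta(x)=G_0+h(\beta)$;*
2. *$|G_\beta(s)-G_\beta(x)|\le\kappa_n(1-\gamma)/\gamma^2$ for all $s\in S$.*

The proof controls the two bounds separately. Each $\pi\in\Pi$ gets a testing action with a cost $c_\pi$. Under $\beta$, the lower bound is attained by paying exactly $c_\beta$ in every non-singleton block. The other actions determine the upper bound, so that it does not depend on the costs and varies little enough for the costs to compensate.

*Proof.* **Step 1: constants and costs.** The following constants depend only on $n$:

$$\Delta=n\big(2+\max_\pi\|d_\pi\|_1\big),\quad J=6n,\quad H=J\Delta,\quad \eta=\frac1{H+1},\quad K=3(H+1).$$

Note that $H\ge5J$ and $\eta\le1/2$. Put

$$\omega_1=1+\gamma-\gamma\eta\in[1,2],\qquad \omega_2=2+\gamma-2\gamma\eta\in[2,3],\qquad \varepsilon=\frac{\gamma\eta}{2n^2}.$$

Let $\beta\in\Pi$, and let $s\in B$ lie in the block $C$. If $|C|\ge2$, set

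$$\chi_\beta(s)=1,\qquad m_\beta(s)=H+\frac{\max C-\min C}{n}.$$

If $|C|=1$, set $\chi_\beta(s)=m_\beta(s)=0$. Let $\nu_\beta$ and $\bar m_\beta$ be the averages of $\chi_\beta$ and $m_\beta$ over $B$, and let $m^*_\beta=\max m_\beta$. Since $\beta\ne\mathrm{id}$, we have $2/n\le\nu_\beta\le1$ and $H\le m^*_\beta\le H+1$. Define

$$g(\beta)=\frac{(1-\gamma\eta)(m^*_\beta-H)+\gamma\eta\,\bar m_\beta}{\omega_1},\qquad c_\beta=\frac{\omega_2\,\big(3-g(\beta)+\varepsilon h(\beta)\big)}{\nu_\beta}.$$

Then $0\le g(\beta)\le2$, and hence $2\le c_\beta\le J$.

Suppose that $\pi\succ\beta$ in $\Pi$. Then $\nu_\pi\le\nu_\beta$ and $m_\pi\le m_\beta$. Some part of a split block misses the minimum or the maximum of that block, and there $m$ drops by at least $1/n$. Hence $\bar m_\pi\le\bar m_\beta-1/n^2$ and $g(\pi)\le g(\beta)-\varepsilon$. Since $h$ takes values in $[0,1]$, we obtain

$$\pi\succeq\beta\ \Longrightarrow\ c_\pi\ge c_\beta.\tag{1}$$

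**Step 2: the MDP.** Choose $L$ so large that, with $\theta=J/(\gamma L)$,

$$\gamma\eta(L-K)\ge H+1+J,\qquad \theta\Delta K\le1,\qquad \theta\Delta\le\eta/n.\tag{2}$$

Let

$$\mu=\eta U+(1-\eta)\delta_x,\qquad \mu'=\tfrac12U+\tfrac12\delta_x,\qquad \rho=\gamma(1-\eta)L.$$

The actions are $e_j$ for $j\in B$, $b_{ij}$ for $i<j$ in $B$, and $a_\pi$ for $\pi\in\Pi$. At a state $s\in B$ they behave as follows.

| Action | Reward | Next-state distribution |
|---|---|---|
| $e_j$ | $\rho$ | $\mu$ if $s=j$, otherwise $\delta_x$ |
| $b_{ij}$ | $\rho+H+(j-i)/n$ if $s=i$, otherwise $\rho$ | $\mu$ if $s=j$, otherwise $\delta_x$ |
| $a_\pi$ | $\rho-c_\pi$ | $\mu+s\theta(d_\pi+\delta_y-\delta_x)$ |

The last row defines a distribution by the third inequality in (2).

At $x$ and $y$, the action $e_j$ has reward $-L-\gamma J$ and leads to $j$. Every other action has reward $-L+\gamma L/2$ and distribution $\mu'$ there.

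**Step 3: candidate bounds.** Fix $\beta\in\Pi$ and drop it from $m,\chi,\nu$. Let $t^*$ maximize $m$. Define $u$ and $w$ by the linear systems

$$u(s)=m(s)+\gamma\,\mu\cdot u\quad(s\in B),\qquad u(x)=u(y)=-\gamma J+\gamma u(t^*),$$

$$w(s)=c_\beta\chi(s)+\gamma\,\mu\cdot w\quad(s\in B),\qquad w(x)=w(y)=\gamma\,\mu'\cdot w.$$

These are the value equations of two discounted Markov chains. So the solutions are unique, and they satisfy $(1-\gamma)|u|\le H+1$ and $0\le(1-\gamma)w\le J$. Both are constant on the blocks of $\beta$.

With $z=\gamma\,\mu\cdot u$, the first system gives

$$u(x)=\gamma(m^*-J+z),\qquad z=\gamma\eta(\bar m+z)+\gamma(1-\eta)u(x).$$

With $\bar w=U\cdot w$, the second gives

$$w(x)=\frac{\gamma\bar w}{2-\gamma},\qquad \bar w=c_\beta\nu+\gamma\eta\bar w+\gamma(1-\eta)w(x).$$

Solving these equations yields

$$u(x)=\frac{\gamma}{1-\gamma}\left(g(\beta)+\frac{(1-\gamma\eta)(H-J)}{\omega_1}\right),\tag{3}$$

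$$w(x)=\frac{\gamma\,c_\beta\nu}{(1-\gamma)\,\omega_2}=\frac{\gamma}{1-\gamma}\big(3-g(\beta)+\varepsilon h(\beta)\big).\tag{4}$$

For $s\in B$ we also have

$$u(s)-u(x)=m(s)-m^*+(1-\gamma)u(t^*)+\gamma J,$$

$$w(s)-w(x)=w(s)-\bar w+\frac{2(1-\gamma)\bar w}{2-\gamma}.$$

Since $|w(s)-\bar w|\le c_\beta\le J$, it follows that

$$|u(s)-u(x)|\le K,\qquad|w(s)-w(x)|\le K\qquad(s\in S).\tag{5}$$

Let $\varphi$ equal $0$ on $B$ and $-L$ on $\{x,y\}$. Set $W^+=\varphi+u$ and $W^-=\varphi-w$. By (5) and (2),

$$W^\pm(s)-W^\pm(x)\ge L-K>0\qquad(s\in B).\tag{6}$$

We now check that $T^\pm_\beta W^\pm=W^\pm$.

**Step 4: the blocks $\{x\}$ and $\{y\}$.** The two states behave identically, so consider $x$.

For $W^+$, the action $e_j$ yields $-L-\gamma J+\gamma u(j)$, whose maximum over $j$ is $W^+(x)$. The other actions yield $-L+\gamma\,\mu'\cdot u$. By (3), $(1-\gamma)u(x)\ge\gamma(H-J)/4\ge\gamma J$. Therefore

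$$\gamma\,\mu'\cdot u\le\tfrac12\big(\gamma u(t^*)+\gamma u(x)\big)=\tfrac12\big(u(x)+\gamma J+\gamma u(x)\big)\le u(x),$$

and these actions do no better.

For $W^-$, every action other than the $e_j$ yields $-L-\gamma\,\mu'\cdot w=W^-(x)$. The action $e_j$ yields $-L-\gamma(J+w(j))$. This is no larger, because $\gamma(J+w(j))\ge\gamma\bar w\ge w(x)$.

**Step 5: the blocks $C\subseteq B$.** Write

$$Z^\pm(a)=T^\pm_{\beta,a}W^\pm(C)-\rho-\gamma\,\mu\cdot W^\pm.$$

Since $\rho+\gamma\,\mu\cdot\varphi=0$, the fixed-point equations at $C$ are equivalent to

$$\max_aZ^+(a)=m(C),\qquad\max_aZ^-(a)=-c_\beta\chi(C).\tag{7}$$

First let $a$ be $e_j$ or $b_{ij}$. Every $q$ in the box has $q(y)=0$ and $q(D)\le\mu(D)$ for all blocks $D\subseteq B$. By (6), $q\cdot W^\pm\le\mu\cdot W^\pm$. By (6) and (2),

$$H+1+\gamma(\delta_x-\mu)\cdot W^\pm\le-J.$$

There are three cases.

- If $j\notin C$, the box is $\{\delta_x\}$, so $Z^\pm(a)\le-J$.
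- If $C=\{j\}$, then $Z^\pm(a)=0$.
- If $j\in C$ and $|C|\ge2$, the box contains both $\mu$ and $\delta_x$. So $Z^-(a)\le-J$. Moreover, $Z^+(a)=H+(j-i)/n$ if $a=b_{ij}$ with $i\in C$, and $Z^+(a)=0$ otherwise.

Over these actions the maximum of $Z^+$ is thus $m(C)$. The maximum of $Z^-$ is $0$ if $|C|=1$, and at most $-J\le-c_\beta$ otherwise.

Now let $a=a_\pi$. Every $q$ in the box satisfies $\sum_D|q(D)-\mu(D)|\le\theta\Delta$, where the sum is over the blocks of $\beta$. Since $q-\mu$ has total mass zero, (5) and (2) give

$$|(q-\mu)\cdot u|\le1,\qquad|(q-\mu)\cdot w|\le1,\qquad\gamma|(q-\mu)\cdot\varphi|\le\gamma L\theta\Delta=H.$$

If $|C|=1$, then $q(B)=\mu(B)$, so $(q-\mu)\cdot\varphi=0$ and $Z^\pm(a_\pi)\le-c_\pi+1<0$.

If $|C|\ge2$, then $Z^+(a_\pi)\le-c_\pi+H+1\le m(C)$. For $Z^-$ we apply Lemmas 3 and 4.

- If $\pi\succeq\beta$, then $q\cdot W^-=\mu\cdot W^-$ throughout the box, because $W^-(x)=W^-(y)$. So $Z^-(a_\pi)=-c_\pi\le-c_\beta$ by (1), with equality for $\pi=\beta$.
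- Otherwise some $q$ in the box has $\gamma(q-\mu)\cdot\varphi=-\gamma\theta L=-J$. So $Z^-(a_\pi)\le-c_\pi-J+1\le-c_\beta$.

This proves (7), and hence $V^\pm_\beta=W^\pm$.

**Step 6: rescaling.** We have $G_\beta=u+w$. In the sum of (3) and (4) the term $g(\beta)$ cancels. Thus $G_\beta(x)$ equals $\gamma\varepsilon h(\beta)/(1-\gamma)$ plus a number independent of $\beta$. Multiply all rewards by

$$\frac{1-\gamma}{\gamma\varepsilon}=\frac{2n^2(H+1)(1-\gamma)}{\gamma^2}.$$

The first assertion follows. The second follows from (5), with $\kappa_n=12n^2(H+1)^2$. □

**Corollary 1.** *For each $n\ge3$ there is $\gamma_n<1$ such that, for every $\gamma\in(\gamma_n,1)$ and every enumeration $\beta_1,\dots,\beta_{|\Pi|}$ of $\Pi$, some MDP on $S$ with discount rate $\gamma$ satisfies*

$$G_{\beta_1}(s)<G_{\beta_2}(s)<\dots<G_{\beta_{|\Pi|}}(s)\qquad\text{for all }s\in S.$$

*In particular, some MDP satisfies $G_\beta(s)<G_{\beta'}(s)$ for all $s$ whenever $\alpha\preceq\beta\prec\beta'\prec\mathrm{id}$.*

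*Proof.* Take $h(\beta_k)=k/|\Pi|$ and require $2\kappa_n(1-\gamma)/\gamma^2<1/|\Pi|$. For the last assertion, enumerate $\Pi$ by increasing number of blocks. □

### 3.3 Limits of the Pathology

The identity must be excluded above, because $G_{\mathrm{id}}=0$. We next show that the initial abstraction cannot have fewer than three blocks.

**Proposition 1.** *In any MDP, if $\beta'\succeq\beta$ and $\beta'$ has at most three blocks, then $G_{\beta'}\le G_\beta$.*

*Proof.* Each block $D$ of $\beta$ is a block of $\beta'$, the complement of one, or $S$. In each case, $q\in P_{\beta'}(C',a)$ forces $q(D)$ to lie between the extreme values of $p(s,a,D)$ over $s\in C'$. Lemma 1 applies. □

The full reversal in Corollary 1 requires a growing number of actions, and it requires the lower bound to take part.

**Proposition 2.** *Let $n\ge5$ and consider any MDP on $S$. Let $\beta\in\Pi$ have $\{1,2\}$ as its only non-singleton block. For distinct $t,t'\in B\setminus\{1,2\}$, let $\beta_{tt'}\prec\beta$ also merge $t$ and $t'$.*

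1. *If $2^{|A|}<n-2$, then $G_\beta\le G_{\beta_{tt'}}$ for some $t,t'$.*
2. *For any number of actions, $V^+_\beta\le V^+_{\beta_{tt'}}$ for some $t,t'$.*

*Proof.* Define the $a$-type of $t$ by whether $p(1,a,t)\ge p(2,a,t)$. If $t$ and $t'$ have the same $a$-type, the interval from $\{1,2\}$ to $\{t,t'\}$ under $a$ is the sum of the intervals to $t$ and to $t'$. Hence

$$P_\beta(\{1,2\},a)\subseteq P_{\beta_{tt'}}(\{1,2\},a).$$

For a singleton block of $\beta$, the corresponding inclusion holds for every action, since its box fixes the mass of every block.

If $2^{|A|}<n-2$, two states $t,t'$ have the same type for all actions. Lemma 1 gives the first assertion.

For the second, let $a$ attain $V^+_\beta(\{1,2\})$. Choose $t,t'\in\{3,4,5\}$ of the same $a$-type. On each block $C$ of $\beta_{tt'}$, let $W$ be the maximum of $V^+_\beta$ over $C$. Take a $\beta$-block in $C$ attaining this maximum and an optimal action there, namely $a$ if the block is $\{1,2\}$. The inclusion of boxes and $W\ge V^+_\beta$ give $T^+_{\beta_{tt'}}W(C)\ge W(C)$. Therefore $V^+_{\beta_{tt'}}\ge W\ge V^+_\beta$. □

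Finally, the number of actions in Theorem 1 is optimal up to a factor $O(n^2)$.

**Proposition 3.** *Fix $n$ and $\gamma$. If the first assertion of Theorem 1 can be met for every $h$ with at most $k$ actions, then $k\ge(|\Pi|-1)/(n+2)^2$.*

*Proof.* By duplicating actions we may assume there are exactly $k$. These MDPs form a semialgebraic set of dimension $k(n+2)^2$. The map sending an MDP to $(G_\beta(x)-G_\alpha(x))_{\beta\in\Pi\setminus\{\alpha\}}$ is semialgebraic, since the fixed-point equations define its graph by a first-order formula over the reals. Its image contains $[0,1]^{|\Pi|-1}$. A semialgebraic map cannot increase dimension (Bochnak *et al.*, 1998, Theorem 2.8.8). □

## 4 Single-action MDPs

By Proposition 2, one action cannot make every refinement step harmful when $n\ge5$. It can still make every intermediate refinement much worse than the starting point.

### 4.1 Large Errors Under All Refinements

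If rewards lie in $[0,1]$ and are constant on blocks, then $0\le V^\pm_\beta\le1/(1-\gamma)$. The fixed-point equations then give $G_\beta\le\gamma/(1-\gamma)$. The next theorem comes within a factor 4 of this bound, whatever the size of the MDP.

**Theorem 2.** *For every $\gamma\in(0,1)$ and every prime $N\ge5$, there is a single-action MDP with $6N$ states, rewards in $\{0,1\}$ and at most three successors per state, and an abstraction $\alpha$ with six blocks, such that $G_\alpha=0$ and every $\beta$ with $\alpha\prec\beta\prec\mathrm{id}$ satisfies:*

1. *$V^-_\beta(s)<V^*(s)<V^+_\beta(s)$ for all $s$;*
2. *$G_\beta(s)\ge\dfrac{\gamma}{4(1-\gamma)}$ for some $s$.*

*Proof.* Let $S=\mathbb Z_2\times\mathbb Z_3\times\mathbb Z_N$, with each coordinate represented by its least nonnegative residue. Define

$$\sigma(r,j,i)=(r+1,\,j+1,\,i+1),\qquad\tau(r,j,i)=\big(r,\,\lfloor3i/N\rfloor,\,2i\big).$$

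Since $2$, $3$ and $N$ are pairwise coprime, $\sigma$ is a single cycle through $S$. With $\lambda=\min\{1,(1-\gamma)/\gamma\}$, set

$$R(r,j,i)=r,\qquad p(s,\cdot)=(1-\lambda)\delta_s+\tfrac\lambda2\,\delta_{\sigma(s)}+\tfrac\lambda2\,\delta_{\tau(s)}.$$

Let $\alpha$ group the states by $(r,j)$.

*The abstraction $\alpha$ is exact.* From every state, $r$ changes with probability $\lambda/2$. So $V^*$ takes a value $v_r$ depending only on $r$, and

$$\ell:=v_1-v_0=\frac1{1-\gamma+\gamma\lambda}.$$

Every state of the block $(r,j)$ sends mass $\lambda/2$ to the block $(r+1,j+1)$, and none to the other blocks of reward $1-r$. Thus every distribution in its box changes $r$ with probability exactly $\lambda/2$. It follows that $V^*$ is a fixed point of both $T^\pm_\alpha$, so $G_\alpha=0$.

*Each intermediate $\beta$ has a block $C$ such that $\sigma(C)$ and $\tau(C)$ each meet at least two blocks.* Suppose not, and write $\sim$ for the equivalence relation of $\beta$. Then $s\sim t$ implies $\sigma(s)\sim\sigma(t)$ or $\tau(s)\sim\tau(t)$.

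Define the distance between $s=(r,j,i)$ and $t=(r,j,i')$ as $\min\{|i-i'|,N-|i-i'|\}$. Choose $s\sim t$ at the largest possible distance $k$. We have $k\ge1$ because $\beta\neq\mathrm{id}$.

If $\tau(s)\sim\tau(t)$, then $\lfloor3i/N\rfloor=\lfloor3i'/N\rfloor$, so $k=|i-i'|<N/3$. But then $\tau(s)$ and $\tau(t)$ are at distance $\min\{2k,N-2k\}>k$, which is impossible. Hence $\sigma(s)\sim\sigma(t)$, and this pair is again at distance $k$.

Repeating the argument around the cycle $\sigma$ gives $z\sim z+(t-s)$ for every $z\in S$. As $N$ is prime, $t-s$ generates $\{0\}\times\{0\}\times\mathbb Z_N$. So $\beta=\alpha$, a contradiction.

*The error at $C$ is large.* Let $C$ have reward $r$. The blocks met by $\sigma(C)$ have reward $1-r$, and those met by $\tau(C)$ have reward $r$. No block contains all of $\sigma(C)$ or all of $\tau(C)$. Thus the lower endpoint of the interval from $C$ to a block $D$ is $1-\lambda$ if $D=C$, and $0$ otherwise. If $D$ meets $\sigma(C)$ or $\tau(C)$, the upper endpoint exceeds the lower one by $\lambda/2$.

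After placing mass $1-\lambda$ on $C$, the box therefore allows the remaining mass $\lambda$ to go entirely to two blocks of reward 1, or entirely to two blocks of reward 0. Using $V^-_\beta\le V^*\le V^+_\beta$ on these blocks, we get

$$V^+_\beta(C)\ge r+\gamma(1-\lambda)V^+_\beta(C)+\gamma\lambda v_1,$$

$$V^-_\beta(C)\le r+\gamma(1-\lambda)V^-_\beta(C)+\gamma\lambda v_0.$$

Comparing with $v_r=r+\gamma(1-\lambda)v_r+\gamma\lambda(v_0+v_1)/2$ gives

$$V^+_\beta(C)-v_r\ge\tfrac12\gamma\lambda\ell^2,\qquad v_r-V^-_\beta(C)\ge\tfrac12\gamma\lambda\ell^2.$$

The quantity $\gamma\lambda\ell^2$ equals $\gamma$ for $\gamma\le1/2$, and $1/(4(1-\gamma))$ for $\gamma\ge1/2$. This proves the second assertion. Every state reaches $C$ along $\sigma$, so Lemma 2 gives the first. □

Here $\alpha$ refines a bisimulation, the partition by reward, just as in the example of Tagorti *et al.* This feature can be removed.

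**Corollary 2.** *For every $\gamma\in(0,1)$ there are arbitrarily large single-action MDPs with no two bisimilar states, and with a six-block abstraction $\alpha$, such that $V^-_\beta<V^-_\alpha$ and $V^+_\beta>V^+_\alpha$ at every state whenever $\alpha\prec\beta\prec\mathrm{id}$.*

*Proof.* These finitely many strict inequalities hold in Theorem 2, and the bounds depend continuously on the rewards. Perturb the rewards slightly so that they become pairwise distinct. Bisimilar states must have equal rewards. □

### 4.2 Finding a Good Refinement

One might still hope to find a good refinement efficiently whenever there is one. We return to $S=B\cup\{x,y\}$ and $\alpha=\{B,\{x\},\{y\}\}$.

**Proposition 4.** *For single-action MDPs with $\gamma=1/2$ and rational data written in binary, it is NP-hard to distinguish the following cases:*

1. *some direct refinement $\beta\ne\mathrm{id}$ of $\alpha$ has $G_\beta<G_\alpha$ at every state;*
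2. *every $\beta$ with $\alpha\prec\beta\prec\mathrm{id}$ has $G_\beta>G_\alpha$ at every state.*

*Proof.* We reduce from Subset Sum, which is NP-complete (Garey & Johnson, 1979). Given positive integers $z_1,\dots,z_{n-2}$ with sum $Z$ and a target $0<T<Z$, let

$$d=(z_1,\dots,z_{n-2},-T,\,T-Z).$$

Then $d(B)=0$. A nonempty proper subset of $B$ with sum zero must contain exactly one of the two negative entries. So such a subset exists if and only if the instance is solvable.

Put $\theta=1/(4n^2\|d\|_\infty)$, $\varepsilon=\theta/(64n^2)$ and $\mu'=\frac12U+\frac12\delta_x$. A state $s\in B$ has reward $1+\varepsilon s$ and distribution $\mu'+s\theta(d+\delta_y-\delta_x)$. The states $x$ and $y$ have reward $0$ and distribution $\mu'$. Every state then enters each $t\in B$ with probability at least $1/(4n)$.

Let $f_\beta(s)=\max C-\min C$ for $s$ in a block $C\subseteq B$, and let $f_\beta(x)=f_\beta(y)=0$. Suppose that $d$ sums to zero on every block of $\beta$. Since $V^\pm_\beta(x)=V^\pm_\beta(y)$, Lemma 4 gives $G_\beta=\varepsilon f_\beta+\frac12\mu'\cdot G_\beta$. Hence

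$$G_\beta=\varepsilon\,(f_\beta+\mu'\cdot f_\beta).$$

In particular $G_\alpha\le2n\varepsilon$. If the instance is solvable, split $B$ into two zero-sum parts. Then $f_\beta\le f_\alpha$, strictly at some state of $B$, and the first case holds.

Suppose the instance is not solvable, and let $\alpha\prec\beta\prec\mathrm{id}$. Then the second part of Lemma 4 applies to a non-singleton block $C$ of $\beta$. Temporarily replace all rewards in $B$ by $1$. Since every state sends mass $1/2$ to $B$, the value $V^*$ becomes $3/2$ on $B$ and $1/2$ elsewhere. So

$$V^*(C)-V^-_\beta(C)\ge\theta/2.$$

By Lemma 2, $G_\beta\ge\frac12\cdot\frac1{2n}\cdot\frac\theta2=8n\varepsilon$ at every state. Restoring the rewards changes $G_\beta$ by at most $2n\varepsilon$. Thus $G_\beta\ge6n\varepsilon>G_\alpha$, and the second case holds. □

## 5 Related Work

The closest work is that of Tagorti *et al.* (2013). The three-block shape used in Section 3 comes from their example. So does the basic mechanism of Lemma 4: uncertainty between two exits of equal value is harmless until another block is split. What we add is a way to use this mechanism to recognize an entire partition, and so to control all refinements at once. Pathologies of refinement in games were observed earlier by Waugh *et al.* (2009) and by Sandholm & Singh (2012).

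For continuous systems, Gracia & Lahijanian (2025) explain how intervals admit spurious distributions, and propose tighter models. Gracia & Lahijanian (2026, Theorem 4) give a single-action system whose interval abstractions, built from reachable sets on uniform partitions, keep trivial bounds at some state however fine the partition is. Their result concerns failure to converge along a family of partitions. Theorem 2 concerns finite chains with the tightest possible intervals, starts from an exact abstraction, and covers every intermediate partition.

The game-based abstraction of Kattenbelt *et al.* (2010) does not get worse under refinement. It resolves uncertainty by choosing the behavior of one concrete state of a block, whereas a box may combine probabilities taken from different states. On the chain of Theorem 2, choosing a concrete state gives exact bounds for every refinement of $\alpha$, because $V^*$ is constant on blocks. The error in that theorem is therefore due entirely to the use of intervals.

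Kiefer & Tang (2021) use Subset Sum to show hardness of finding small approximate bisimulation quotients. Proposition 4 uses the same source problem for a different question. The function $\varphi$ in the proof of Theorem 1 plays the role of a potential, as in the reward shaping of Ng *et al.* (1999).

## 6 Conclusions

For bounded-parameter abstractions, the refinement order alone says nothing in general about how abstractions other than the identity rank by error. Given enough actions and a discount rate near 1, every ranking of the refinements of a suitable three-block abstraction occurs. With one action and any discount rate, all intermediate refinements of an exact abstraction can have nearly maximal error at some state. Consequently no refinement method, whatever its step size, can guarantee progress while still merging at least two states.

Two questions remain open. First, the full reversal of Corollary 1 needs at least $\log_2(n-2)$ actions, while our construction uses exponentially many. Do polynomially many suffice? Second, Theorem 1 determines all differences between errors at $x$, but leaves an additive constant. Which functions occur as the errors themselves?
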